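# Minimax Nonparametric Multi-Task Learning on Every Task Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Related learning tasks are often placed on the vertices of a weighted graph, under the hypothesis that their targets have small total variation along the edges. This paper determines the minimax risk of that problem up to constant factors, for all graphs, edge weights, sample sizes and variation budgets. The targets may range over any class of regular complexity, convex or not, and the data may come from regression, classification or density estimation. The rate depends only on the single-task learning curve and on the sizes and boundaries of disjoint sets of tasks. A penalized likelihood estimator attains it without knowing the budget. A second procedure, which only runs a given learner on pooled data, comes within logarithmic factors. Consequences include sharp rates for Hölder and compositional classes, and a phase transition in the dimension of the graph whose location depends on the class.

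## 1. Introduction

Many learning problems consist of a large number of small data sets, such as those of neighboring hospitals, sensors or users. A graph records which of them should have similar targets. The network lasso (Hallac et al., 2015) and total variation methods for federated learning (SarcheshmehPour et al., 2021) use this information by limiting the sum of the distances between adjacent targets. This constraint allows both gradual drift and abrupt changes. We ask how much a given graph can help.

There are $L$ tasks. Task $v$ has $n_v\ge1$ observations, whose law is determined by a target $\theta_v$ in a subset $\mathcal F$ of a Hilbert space with norm $|\cdot|$. The main example is regression,
$$y_{vi}=\theta_v(x_{vi})+\xi_{vi},\qquad i=1,\dots,n_v,\tag{1}$$
with $|\cdot|$ an $\mathcal L_2$ norm. Given edge weights $w_{uv}\ge0$ and a budget $V>0$, define
$$\mathrm{TV}(\theta)=\sum_{u<v}w_{uv}|\theta_u-\theta_v|,\qquad \Theta(V)=\{\theta\in\mathcal F^L:\mathrm{TV}(\theta)\le V\}.$$
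The loss is $\|\hat\theta-\theta\|^2=\sum_vn_v|\hat\theta_v-\theta_v|^2$. The paper makes two contributions.

**The Minimax Rate on Every Graph.** Let $\varepsilon(s)$ be the accuracy to which one target can be learned from $s$ observations. An adversary can choose disjoint sets of tasks and, on each set, hide a common perturbation that the pooled data of that set cannot resolve. It pays only along the boundaries. It can also hide which sets were perturbed. Theorem 3.4 shows that these two strategies account for the entire minimax risk. No logarithmic factor is lost, and the constants do not depend on the graph.

**A Reduction to Single-Task Learning.** Theorem 3.8 converts a single-task learner into a nearly minimax multi-task learner. The learner is run on pools of tasks chosen before seeing the data, and each task then selects one of the fits.

### 1.1 Related Literature

**Learning on Task Graphs.** SarcheshmehPour et al. (2021), Wang et al. (2022) and Schnoor et al. (2026) analyze particular graph-penalized estimators in parametric models. Chen et al. (2023) give minimax bounds for personalized learning without a graph. We know of no result that gives the minimax risk on general graphs for vector-valued or function-valued targets.

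**Total Variation Denoising.** The closest theory concerns scalar Gaussian means. Rates are known for paths (Donoho and Johnstone, 1998), for bounded-degree trees (Madrid Padilla et al., 2018), and, up to logarithms, for grids (Hütter and Rigollet, 2016; Sadhanala et al., 2016). Sadhanala et al. raise the question of general graphs. We treat that question when each vertex carries a whole learning problem. The complexity of a target then changes with the accuracy sought, and this changes which sets of tasks are hardest.

**Techniques.** Our pools are built from the greedy clustering of Mettu and Plaxton (2003), region growing in the style of Leighton and Rao (1999), and the duality argument used for oblivious routing (Räcke, 2008). The clipping argument in Lemma A.4 adapts Ledoux's (2003) proof of an inequality of Cohen et al. (1999). Del Álamo et al. (2021) used such inequalities for denoising. The passage from local entropy to risk follows Birgé (1983) and Barron and Cover (1991), and the selection rule is Lepski's (1990). Appendix B.4 uses the fact that pooled least squares estimates the average regression function, as in the first stage of Ren et al. (2026).

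### 1.2 Notation

Write $[L]=\{1,\dots,L\}$, $n(S)=\sum_{v\in S}n_v$, $n=n([L])$ and $n_{\min}=\min_vn_v$. Sets of tasks are always nonempty. The edges with exactly one endpoint in $S$ form $\partial S$, and $w(\partial S)$ is their total weight. The cells of a partition $P$ of $[L]$ are called pools, and $P(v)$ is the pool containing $v$. The average of $(z_v)$ over $S$ is $\bar z_S=\sum_{v\in S}n_vz_v/n(S)$. The letter $C$ denotes an absolute constant that may change between uses. Constants in $\lesssim$ and $\asymp$ may depend on the parameters $\Lambda,\kappa\ge1$ below and, in examples, on the fixed class and graph family.

### 1.3 Outline

Section 2 defines the rate and the estimators. Section 3 states the results, and Section 4 discusses their limits. Appendix A proves the theorems, and Appendix B treats the examples.

## 2. Methodology

### 2.1 Single-Task Complexity and the Graph Rate

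The complexity of $\mathcal F$ at accuracy $t$ is described by a continuous nonincreasing function $D:(0,\infty)\to[1,\infty)$ with $D(t/2)\le\Lambda D(t)$. The learning curve $\varepsilon(s)$ is the unique solution of $s\varepsilon^2=D(\varepsilon)$. Define
$$\mathcal R_1(V)=\sup\Big\{\sum_in(S_i)t_i^2:\ S_i\text{ disjoint},\ 0\le t_i\le\varepsilon(n(S_i)),\ \sum_it_i\,w(\partial S_i)\le V\Big\}.$$
Next let $h(S)=w(\partial S)/\sqrt{n(S)}$, and let $\rho_m$ be the minimum of $\max_ih(S_i)$ over $m$ disjoint sets. With $V^2/0=\infty$, define
$$\mathcal R_2(V)=\max_{1\le k\le m\le L}\min\Big\{k\log\frac{em}k,\ \frac{V^2}{k\rho_m^2}\Big\},\qquad \mathcal R=\mathcal R_1+\mathcal R_2.$$
The first term is the cost of learning the perturbations. The second is the cost of locating them.

### 2.2 Penalized Likelihood

For $j\ge0$, let $\Theta_j$ be the union of the sets $\Theta(V)$ with $\mathcal R(V)\le2^j$. Let $\mathcal N_j$ be a maximal subset of $\Theta_j$ whose points are more than $\sqrt{K_12^j}$ apart. The constant $K_1=K_1(\Lambda,\kappa)$ is fixed in Appendix A.3. With $\ell$ the log-likelihood, choose $(\hat j,\hat\theta)$ to maximize, to within 1,
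$$\ell(\theta')-2j\qquad\text{over } j\ge0,\ \theta'\in\mathcal N_j.\tag{2}$$

### 2.3 Pooling and Selection

Suppose that a learner maps the pooled data of any set $S$ to an estimate $\hat f_S$. Fix $V$ and $R\ge\mathcal R(V)+\log(en)$, and let $T=\{2^j\varepsilon(n):j\ge0\}$.

In the first stage, for each $t\in T$, draw a partition $P_t$ from the law in Proposition A.3 with $K=16$, independently of the data. Put $\hat f_{t,v}=\hat f_{P_t(v)}$.

In the second stage, set $\tilde\theta_v=\hat f_{t,v}$ for the smallest $t\in T$ such that
$$|\hat f_{t,v}-\hat f_{t',v}|\le6\kappa t'\qquad\text{for all }t'\in T,\ t'\ge t.\tag{3}$$
All pools are singletons once $t^2\ge16R$. The procedure therefore calls the learner $O(L\log(nR))$ times.

## 3. Theory

The data sets of different tasks are independent. Let $\mathbb P_{v,f}$ be the law of the data of task $v$ when its target is $f$. For each $v$, these laws have densities with respect to a common measure.

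**Assumption 3.1 (Model).** For all $v$ and all $f,f'\in\mathcal F$,
$$\mathrm{KL}(\mathbb P_{v,f}\,\|\,\mathbb P_{v,f'})\le\kappa n_v|f-f'|^2,\qquad\int\sqrt{d\mathbb P_{v,f}\,d\mathbb P_{v,f'}}\le e^{-n_v|f-f'|^2/\kappa}.$$

**Assumption 3.2 (Complexity).** For each $t>0$ there is a set $\mathcal G_t$ of at most $e^{D(t)}$ unit vectors with the following property. The seminorm $|z|_t=\max_{g\in\mathcal G_t}|\langle g,z\rangle|$ satisfies $|z|_t\ge|z|/2$ whenever $z\in\mathcal F-\mathcal F$ and $|z|\ge t$.

Assumption 3.2 follows from an ordinary covering bound (Appendix B.1). The next assumption is needed only for the lower bound. It says that $D$ does not overstate the complexity.

**Assumption 3.3 (Richness).** There is $f_*\in\mathcal F$ such that, for every
$$0<t\le\max\big\{\varepsilon(n_{\min}),\sqrt{\log(eL)/n_{\min}}\big\},$$
the class $\mathcal F$ contains at least $e^{D(t)/\kappa}$ points that lie within $t$ of $f_*$ and are at least $t/\kappa$ apart.

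### 3.1 General Result

**Theorem 3.4.** *Under Assumptions 3.1 and 3.2, the estimator (2) satisfies, simultaneously for all $V>0$,*
$$\sup_{\theta\in\Theta(V)}\mathbb E\|\hat\theta-\theta\|^2\lesssim\mathcal R(V).$$
*If Assumption 3.3 also holds, then*
$$\inf_{\hat\theta}\sup_{\theta\in\Theta(V)}\mathbb E\|\hat\theta-\theta\|^2\asymp\mathcal R(V).$$
*The constants depend only on $\Lambda$ and $\kappa$.*

The main work is the upper bound. For each accuracy $t$, we construct random pools that are usually large enough to learn to that accuracy. At the same time, the offsets between tasks in a pool are controlled by total variation. If no such pools existed, region growing would produce disjoint sets contradicting the definition of $\mathcal R$. A clipping argument then charges each unit of variation to only a bounded number of accuracies.

**Remark 3.5.** If $n_{\min}\varepsilon(n_{\min})^2\gtrsim\log(eL)$, then $\mathcal R\asymp\mathcal R_1$. To see this, take $k$ of the $m$ sets defining $\rho_m$. In the definition of $\mathcal R_1$, let $n(S_i)t_i^2$ be a small multiple of $\min\{\log(em/k),V^2/(k\rho_m)^2\}$.

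### 3.2 Theory for Specific Classes

Appendix B verifies the three assumptions in the following cases.

- **Regression.** In (1), let the noise be standard Gaussian. The covariate densities on $[0,1]^d$ may differ between tasks but are bounded above and below. Let $\mathcal F$ be a $\beta$-Hölder ball with a free intercept. Then $D(t)\asymp1+t^{-\gamma}$ with $\gamma=d/\beta$. The same holds, with their own $\gamma$, for the compositional classes used in the theory of deep networks. A single observation per task is allowed.
- **Classification and density estimation.** The same $D$ applies to Hölder class probabilities bounded away from 0 and 1, and to Hölder densities bounded away from 0. Here the lower bound requires $n_{\min}\gtrsim\log L$.
- **Linear models.** For $\mathcal F=\mathbb R^p$ and well-conditioned fixed designs, the minimax risk has order
$$\max_{1\le k\le m\le L}\min\Big\{k\Big(p+\log\frac mk\Big),\ \frac{V^2}{k\rho_m^2}\Big\},\tag{4}$$
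with constants independent of $p$.

**Corollary 3.6.** *Let the three assumptions hold with $D(t)\asymp1+t^{-\gamma}$, $\gamma>0$. Suppose that $n_v=n_0$ for all $v$ and $n_0^{\gamma/(2+\gamma)}\ge\log L$. Let the graph have unit weights and be a $q$-dimensional grid with equal sides, or a bounded-degree expander ($q=\infty$). Put $\Delta=V/L$ and $q_*=\min\{q,2+\gamma\}$. Then the minimax risk divided by $n$ has order*
$$n^{-\frac2{2+\gamma}}+\min\Big\{n_0^{-\frac2{2+\gamma}},\ \big(\Delta^{q_*}/n_0\big)^{\frac2{2+\gamma+q_*}}\Big\}.$$

The first two expressions are the rates for identical tasks and for separate training. Table 1 shows the third. Its exponents stop changing at graph dimension $2+\gamma$. For scalar means the corresponding dimension is 2.

*Table 1. The intermediate rate for $\beta$-Hölder targets on $[0,1]^d$.*

| Task graph | Risk divided by $n$ | Hardest sets |
|---|---|---|
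| Path | $(\Delta/n_0)^{2/(3+d/\beta)}$ | Intervals |
| Grid, $q\le2+d/\beta$ | $(\Delta^q/n_0)^{2/(2+q+d/\beta)}$ | Cubes |
| Grid with $q>2+d/\beta$, or expander | $\Delta\,n_0^{-\beta/(2\beta+d)}$ | Single tasks |

### 3.3 Theory for a Given Learner

**Assumption 3.7.** For all $\theta\in\mathcal F^L$, $S\subseteq[L]$, $v\in S$ and $x>0$, with probability at least $1-\kappa e^{-x}$,
$$|\hat f_S-\theta_v|\le\kappa\Big(\sum_{u\in S}\frac{n_u}{n(S)}|\theta_u-\theta_v|+\varepsilon(n(S))+\sqrt{\frac x{n(S)}}\Big).$$

**Theorem 3.8.** *Under Assumption 3.7, for any $R\ge\mathcal R(V)+\log(en)$, the estimator (3) satisfies*
$$\sup_{\theta\in\Theta(V)}\mathbb E\|\tilde\theta-\theta\|^2\lesssim R\log(nR).$$

For bounded regression functions and a common covariate law, Assumption 3.7 holds for least squares over any finite approximating class of suitable size (Appendix B.4). The class may, for example, consist of clipped neural networks.

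## 4. Conclusion

For classes of regular complexity, the minimax risk on a task graph is determined by disjoint sets of tasks, their boundaries and the single-task learning curve.

Two limits should be noted. First, the sharp estimator is not computationally efficient. Theorem 3.8 bounds the number of learner calls, but it loses logarithmic factors, uses $V$, and does not count the cost of constructing the pools. Second, the constants depend on $\Lambda$, and the lower bound needs Assumption 3.3. That assumption excludes, for example, a unit ball in $\mathbb R^p$ with $n_v\ll p$, where we prove only the upper bound.

## Appendix A. Proofs

### A.1 Preliminaries

The function $\varepsilon$ is nonincreasing, and $s\varepsilon(s)^2=D(\varepsilon(s))\ge1$ is nondecreasing. Also,
$$\varepsilon(s)\ge t\iff st^2\le D(t).\tag{5}$$
Taking the single set $[L]$ shows that $\mathcal R_1(V)\ge n\varepsilon(n)^2$. Hence $D(t)\le\mathcal R(V)$ for all $t\in T$.

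For a pseudometric $d$ on $[L]$ and a partition $P$, write
$$W(d)=\sum_{u<v}w_{uv}d(u,v),\qquad d_P(v)=\sum_{u\in P(v)}\frac{n_u}{n(P(v))}d(u,v).$$

We use Fano's inequality in the following form. If $M\ge2$ laws each have divergence at most $I$ from a common law, then every test between them has average error at least $1-(I+\log2)/\log M$.

### A.2 Auxiliary Lemmas

**Lemma A.1.** *Let $R\ge\mathcal R(V)$ and $\lambda=R/V$, and let $S_1,\dots,S_m$ be disjoint.*

*(a) If $\lambda w(\partial S_i)\le n(S_i)\varepsilon(n(S_i))/2$ for all $i$, then $\sum_in(S_i)\varepsilon(n(S_i))^2\le R$.*

*(b) If $\lambda h(S_i)\le\eta$ for all $i$, where $\eta^2\le R/2$, then $m\le2Re^{4\eta^2}$.*

*Proof.* (a) Each term is at most $n\varepsilon(n)^2\le R$. If the sum exceeded $R$, some subfamily would have its sum in $(R,2R]$. On that subfamily, the choice $t_i=\varepsilon(n(S_i))$ uses a budget of at most $2R/(2\lambda)=V$. This contradicts $\mathcal R_1(V)\le R$.

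(b) It suffices to prove $m\le2Re^{4\eta^2-1}$ for $1/4\le\eta^2\le R/2$. Put $k=\lfloor R/(2\eta^2)\rfloor\ge1$, so that $R/(4\eta^2)\le k\le2R$. If $m<k$, we are done. Otherwise $\rho_m\le\eta/\lambda$ gives
$$\frac{V^2}{k\rho_m^2}\ge\frac{R^2}{k\eta^2}\ge2R.$$
Since $\mathcal R_2(V)\le R$, it follows that $k\log(em/k)\le R$. Thus $m\le ke^{R/k-1}\le2Re^{4\eta^2-1}$. ∎

The next lemma makes sets found at different scales disjoint.

**Lemma A.2.** *Consider finitely many pairs $(S,\tau)$ with $\tau\in T$, and call $n(S)\tau^2$ the value of a pair. Suppose that sets with the same $\tau$ are disjoint and that $w(\partial S)\le\omega\tau n(S)$ for a fixed $\omega>0$. Then a subfamily carrying at least $1/6$ of the total value has pairwise disjoint subsets $S'\subseteq S$ with*
$$n(S')\ge n(S)/2,\qquad w(\partial S')\le3\omega\tau n(S').$$

*Proof.* Keep the residue class of $\log_2(\tau/\varepsilon(n))$ modulo 3 that has the largest value. For each retained pair $(S,\tau)$, obtain $S'$ by removing every retained set $U$ whose scale $\tau_U$ exceeds $\tau$. The sets $S'$ are disjoint.

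Let $w_S(\partial U)$ be the weight of the edges of $\partial U$ with both endpoints in $S$. Then $w(\partial S')\le w(\partial S)+\sum_{U:\tau_U>\tau}w_S(\partial U)$. Define
$$A(S,\tau)=\sum_{U:\,\tau_U>\tau}\Big[\frac{n(S\cap U)}{n(S)}+\frac{w_S(\partial U)}{\omega\tau n(S)}\Big].$$
Because sets at the same scale are disjoint,
$$\sum_{(S,\tau)}n(S)\tau^2A(S,\tau)\le\sum_Un(U)\tau_U^2\sum_{i\ge1}(64^{-i}+8^{-i})\le\frac14\sum_Un(U)\tau_U^2.$$
So the pairs with $A\le1/2$ carry at least half of the retained value. For these pairs, $n(S')\ge n(S)/2$ and $w(\partial S')\le\frac32\omega\tau n(S)\le3\omega\tau n(S')$. ∎

**Proposition A.3 (Pooling).** *Let $R\ge\mathcal R(V)$ and $K\ge16$. For $t\in T$, define the nonincreasing function*
$$g_t(x)=\begin{cases}1,&x<16D(t),\\ e^{-x/4},&16D(t)\le x<KR,\\ 0,&x\ge KR.\end{cases}$$
*There are random partitions $P_t$, $t\in T$, consisting of singletons when $t^2\ge KR$, such that*
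$$t\,\mathbb E\sum_vn_vd_{P_t}(v)\le C\Lambda^2\sqrt K\,\frac RV\,W(d)\quad\text{for every pseudometric }d,\tag{6}$$
$$\sum_{t\in T}\mathbb E\sum_{S\in P_t}t^2n(S)\,g_t(t^2n(S))\le C\Lambda^2R.\tag{7}$$

*Proof.* When $t^2\ge KR$, singletons contribute zero to both left sides. Fix $t\in T$ with $t^2<KR$, and fix a pseudometric $d$. Put
$$\lambda=R/V,\qquad\Gamma=16\Lambda^2,\qquad b=1/(24\sqrt K).$$
Let $\delta=d/t$ and $\mu(S)=t^2n(S)$, and let $B(v,r)$ be the closed $\delta$-ball. Define
$$\mathrm{cost}(P,d)=\sum_v\mu(v)\big[\delta_P(v)+g_t(\mu(P(v)))\big],\qquad a(v)=\min_{r\ge0}\big\{r+g_t(\mu(B(v,r)))\big\}.$$
The minimum is attained at one of the finitely many distances from $v$. The function $a$ is 1-Lipschitz for $\delta$, because $B(v,r)\subseteq B(u,r+\delta(u,v))$. The minimizing radius is at most $a(v)$, so $g_t(\mu(B(v,a(v))))\le a(v)$.

*Step 1: a partition for this pseudometric.* Scan the tasks in nondecreasing order of $a$. Make $v$ a center if every earlier center is farther than $2a(v)$ from it. Then assign each task to a nearest center.

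Distinct centers $c,c'$ are more than $2\max\{a(c),a(c')\}$ apart. Hence the pool of $c$ contains $B(c,a(c))$. A task $v$ in that pool has $\delta(v,c)\le2a(v)$, and so $g_t(\mu(P(v)))\le a(c)\le3a(v)$. Two tasks $u,v$ in one pool are within $2a(u)+2a(v)$ of each other. Therefore
$$\mathrm{cost}(P,d)\le7\sum_v\mu(v)a(v).\tag{8}$$

*Step 2: region growing.* For each $v$ with $a(v)>0$, put $x_v=\mu(B(v,a(v)/2))$. The definition of $a$ gives $g_t(x_v)\ge a(v)/2$. In particular, $x_v<KR$.

Let $r_v=4^{-i_v}a(v)/2$, where $i_v\ge0$ is the smallest integer for which $\mu(B(v,r_v/4))\ge\mu(B(v,r_v))/\Gamma$. It exists because every ball around $v$ has mass at least $\mu(v)$. By minimality, $\mu(B(v,r_v))\le\Gamma^{-i_v}x_v$.

Scan these tasks in nonincreasing order of $r_v$. Keep $v$ if $B(v,r_v/2)$ is disjoint from the balls already kept, and call the set of kept tasks $I$. Every $u$ with $a(u)>0$ lies in $B(v,r_v)$ for some $v\in I$, and then $a(u)\le3a(v)/2$.

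For $v\in I$, let $S_v$ have the least boundary weight among the balls $B(v,s)$ with $r_v/4\le s\le r_v/2$. The sets $S_v$ are disjoint, and $\mu(B(v,r_v))\le\Gamma\mu(S_v)$. Thus
$$\sum_u\mu(u)a(u)\le\tfrac32\Gamma\sum_{v\in I}a(v)\mu(S_v).\tag{9}$$
The functions $\psi_v(u)=\min\{r_v/4,(r_v/2-\delta(u,v))_+\}$, $v\in I$, are 1-Lipschitz and have disjoint supports. At most two of them vary along any one edge. Hence
$$\sum_{v\in I}\frac{r_v}4w(\partial S_v)\le\sum_{v\in I}\int_{r_v/4}^{r_v/2}w(\partial B(v,s))\,ds=\sum_{v\in I}\mathrm{TV}(\psi_v)\le\frac{2W(d)}t.\tag{10}$$

Call a triple $(S,x,i)$, with $i\ge0$ an integer, *admissible* if
$$x<KR,\qquad t^2n(S)\le\Gamma^{-i}x,\qquad\lambda w(\partial S)\le b\,4^it\,n(S).\tag{11}$$
Let $z_t$ be the supremum of $\sum t^2n(S)g_t(x)$ over families of admissible triples with disjoint sets. This number does not depend on $d$.

The admissible triples $(S_v,x_v,i_v)$ contribute at most $2z_t$ to $\sum_{v\in I}a(v)\mu(S_v)$. For the other triples, only the last condition of (11) can fail. For them,
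$$a(v)\mu(S_v)=2\cdot4^{i_v}r_vt^2n(S_v)\le(2\lambda t/b)\,r_vw(\partial S_v).$$
Combining this with (8)–(10) gives
$$\min_P\mathrm{cost}(P,d)\le168\,\Gamma\lambda W(d)/b+21\,\Gamma z_t.$$

*Step 3: one random partition for all pseudometrics.* The expected cost is affine in $d$ and in the law of $P$. Pseudometrics form a convex cone, and the laws form a compact simplex. By Sion's minimax theorem, there is a random partition $P_t$ with
$$\mathbb E\,\mathrm{cost}(P_t,d)\le168\,\Gamma\lambda W(d)/b+21\,\Gamma z_t\qquad\text{for all }d.$$
Replacing $d$ by $sd$ and letting $s\to\infty$ proves (6). Taking $d=0$ bounds the term of (7) at scale $t$ by $21\Gamma z_t$.

*Step 4: summing over scales.* It remains to show that $\sum_tz_t\le CR$. At each scale, fix a family of admissible triples with disjoint sets. There are two kinds of triples.

First consider those with $x<16D(t)$. By (11),
$$n(S)(4^{i-1}t)^2\le\Lambda^{-2i}D(t)\le D(4^it)\le D(4^{i-1}t).$$
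By (5), $4^it\le4\varepsilon(n(S))$. Let $j$ be the largest integer with $\tau:=2^jt\le4\varepsilon(n(S))$. Then $j\ge2i\ge0$, so $\lambda w(\partial S)\le b\tau n(S)$.

For fixed $j$, the scale $\tau$ determines $t$. Lemma A.2 therefore applies, with $\omega=b/\lambda$. Its disjoint sets satisfy
$$\lambda w(\partial S')\le12b\,n(S')\varepsilon(n(S')),\qquad n(S)\tau^2\le32\,n(S')\varepsilon(n(S'))^2.$$
Since $12b\le1/2$, Lemma A.1(a) shows that the pairs with this $j$ have total value at most $192R$. Finally, $t^2=4^{-j}\tau^2$. Triples of the first kind thus contribute at most $192R\sum_{j\ge0}4^{-j}$.

Now consider those with $x\ge16D(t)$. Let $X$ be the smallest power of two exceeding $x$. Then $32\le X<2KR$ and $g_t(x)\le e^{-X/8}$. Let $j$ be the largest integer for which $\tau:=2^jt$ satisfies $n(S)\tau^2\le X$. Again $j\ge2i$, so $\lambda w(\partial S)\le b\tau n(S)$.

For fixed $(X,j)$, Lemma A.2 yields disjoint sets with
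$$\lambda^2h(S')^2\le9b^2X\le\min\{X/64,\,R/2\}.$$
By Lemma A.1(b), there are at most $2Re^{X/16}$ of them. The pairs with this $(X,j)$ therefore have total value at most $12XRe^{X/16}$. Triples of the second kind contribute at most
$$\sum_X\sum_{j\ge0}4^{-j}\cdot12XR\,e^{-X/16}\le CR.\qquad∎$$

We now use the pools to bound local packings of $\Theta(V)$, through an auxiliary Gaussian experiment.

**Lemma A.4.** *Under Assumption 3.2, there is $K=K(\Lambda)\ge16$ with the following property. Let $\sigma\ge1$ and $4r^2\ge K\mathcal R(V)$. If $\mathcal M\subseteq\sigma^{-1}\Theta(V)$ lies in a ball of radius $r$, and its points are more than $r/2$ apart, then*
$$\log\#\mathcal M\le r^2+2\log2.$$

*Proof.* We may assume that $\mathcal M$ is finite and has at least two points. Apply Proposition A.3 with $R=4r^2/K$. Call a pool $S\in P_t$ small, medium or large according to which of the three cases of $g_t$ contains $t^2n(S)$. Let $\mathbb E_P$ denote expectation over the partitions.

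*Step 1: a decoder.* For $\theta\in\mathcal M$, observe $y_v=\theta_v+\xi_v$ with independent $\xi_v\sim N(0,I/n_v)$. The noise lives in the finite-dimensional span of the coordinates of $\mathcal M$ and of the sets $\mathcal G_t$ with $t\in T$, $t^2<KR$. Define
$$Q(z)=\sum_{t\in T}\mathbb E_P\sum_{S\in P_t\text{ medium}}t^2n(S)\,\mathbf 1\{|\bar z_S|_t>t\}.$$
For a medium pool with $x=t^2n(S)$, a union bound gives
$$\mathbb P(|\bar\xi_S|_t>t)\le2e^{D(t)-x/2}\le e^{-x/4}.$$
By (7), $\mathbb EQ(\xi)\le C\Lambda^2R$.

Let $\theta'$ minimize $Q(y-\theta')$ over $\mathcal M$, and put $f=\theta'-\theta$. Then $\|f\|\le2r$ and $\mathrm{TV}(f)\le2V$. Since $\sigma f_v\in\mathcal F-\mathcal F$, we also have $|f_v|_t\ge|f_v|/2$ whenever $|f_v|\ge t$.

Call a pool at scale $t$ *good* if $|\bar f_S|_t\le2t$. Large pools are good, because $|\bar f_S|\le\|f\|/\sqrt{n(S)}\le t$. A medium pool that is not good is counted in $Q(y-\theta')$ or in $Q(\xi)$, and $Q(y-\theta')\le Q(\xi)$. Small pools are covered by (7). Hence
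$$\sum_t\mathbb E_P\sum_{S\in P_t\text{ not good}}t^2n(S)\le C\Lambda^2R+2Q(\xi).\tag{12}$$

*Step 2: clipping.* Put $H=1296$, and define $\varphi_t(0)=0$ and
$$\varphi_t(z)=\frac z{|z|}\min\{(|z|-t)_+,Ht\}.$$
Then $|z-\varphi_t(z)|\le t+(|z|-Ht)_+$.

The derivative of $\varphi_t$ vanishes when $|z|<t$. Its norm is at most 1 when $t<|z|<(H+1)t$, and at most $Ht/|z|$ beyond that range. For a given $z$, at most 11 scales fall in the middle range, and the remaining bounds sum to at most 2. Integrating along line segments gives
$$\sum_{t\in T}\mathrm{TV}(\varphi_t\circ f)\le13\,\mathrm{TV}(f)\le26V.\tag{13}$$

Let $d^t(u,v)=|\varphi_t(f_u)-\varphi_t(f_v)|$. Suppose that $|f_v|\ge9t$ and that $S=P_t(v)$ is good. The vector $\varphi_t(f_v)$ is a positive multiple of $f_v$ with norm at least $8t$. Comparing it with the pool averages of $\varphi_t\circ f$ and of $f$ gives
$$4t\le|\varphi_t(f_v)|_t\le d^t_{P_t}(v)+t+\sum_{u\in S}\frac{n_u}{n(S)}(|f_u|-Ht)_++2t.$$
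Subtract $3t$, multiply by $tn_v$, sum over $v$ and $t$, and apply $\mathbb E_P$. By (6), (12) and (13),
$$\sum_t\sum_vn_vt^2\mathbf 1\{|f_v|\ge9t\}\le C\Lambda^2\sqrt KR+2Q(\xi)+\sum_t\sum_un_ut\,(|f_u|-Ht)_+.$$
The last sum is at most $2\|f\|^2/H=\|f\|^2/648$.

If $|f_v|\ge9\varepsilon(n)$, then some $t\in T$ satisfies $9t\le|f_v|<18t$. The other tasks contribute at most $81n\varepsilon(n)^2\le81R$ to $\|f\|^2$. The left side is therefore at least $(\|f\|^2-81R)/324$.

*Step 3: conclusion.* Rearranging and taking expectations gives
$$\mathbb E\|f\|^2\le C\Lambda^2\sqrt KR=4C\Lambda^2r^2/\sqrt K.$$
Choose $K$ so that this is at most $r^2/8$. Markov's inequality gives $\mathbb P(\theta'\ne\theta)\le1/2$ for every $\theta\in\mathcal M$. Each law has divergence at most $r^2/2$ from the Gaussian law at the center of the ball, which we may project onto the span. Fano's inequality finishes the proof. ∎

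### A.3 Proof of Theorem 3.4: Upper Bound

Put $\sigma^2=11\kappa$ and $K_1=\sigma^2K$, with $K$ from Lemma A.4. Fix $j$, and let $N(r)$ be the largest number of points of $\mathcal N_j$ in a ball of radius $r$.

If $4r^2\le K_12^j$, then $N(r)\le1$. Otherwise, choose a maximal subset of the points in the ball that are more than $r/2$ apart. Any finite part of it lies in some $\Theta(V)$ with $\mathcal R(V)\le2^j$. Apply Lemma A.4 after dividing by $\sigma$. Since $r^2/\sigma^2\ge4$, this gives $N(r)\le e^{2r^2/\sigma^2}N(r/2)$. By iteration,
$$N(r)\le e^{8r^2/(3\sigma^2)}\le e^{r^2/(4\kappa)}.$$
Consequently, for every $\theta$,
$$\sum_{\theta'\in\mathcal N_j}e^{-\|\theta'-\theta\|^2/(2\kappa)}\le\int_0^\infty N(\sqrt{2\kappa s})\,e^{-s}\,ds\le2.$$

Let $\theta\in\Theta(V)$ be the truth, and put
$$U(j,\theta')=\frac{\ell(\theta')-\ell(\theta)}2+\frac{\|\theta'-\theta\|^2}{2\kappa}-j.$$
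The second part of Assumption 3.1 gives $\mathbb E\sum_j\sum_{\theta'\in\mathcal N_j}e^{U(j,\theta')}\le2\sum_je^{-j}<4$. So the supremum in (2) is almost surely finite, and $\mathbb E\sup U\le\log4$ by Jensen's inequality.

Choose $j$ with $\mathcal R(V)\le2^j<2\mathcal R(V)$. By maximality of $\mathcal N_j$, some $\theta^\circ\in\mathcal N_j$ has $\|\theta^\circ-\theta\|^2\le K_12^j$. By (2),
$$\frac{\|\hat\theta-\theta\|^2}{2\kappa}\le\sup U+\frac{\ell(\theta)-\ell(\theta^\circ)+2j+1}2.$$
The first part of Assumption 3.1 gives $\mathbb E[\ell(\theta)-\ell(\theta^\circ)]\le\kappa K_12^j$. Taking expectations proves the bound. ∎

### A.4 Proof of Theorem 3.4: Lower Bound

Let $\theta$ equal $f_i$ on disjoint sets $S_i$ and $f_*$ elsewhere. By the triangle inequality,
$$\mathrm{TV}(\theta)\le\sum_i|f_i-f_*|\,w(\partial S_i).\tag{14}$$

*The term $\mathcal R_1$.* Take any feasible $(S_i,t_i)$, dropping those with $t_i=0$, and put $s_i=t_i/(4\kappa)$. Assumption 3.3 at scale $s_i$ gives a packing with $M_i\ge2$ points. By (5),
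$$n(S_i)t_i^2\le D(t_i)\le D(s_i)\le\kappa\log M_i.$$
So the laws of the data on $S_i$ have pairwise divergence at most $4\kappa n(S_i)s_i^2\le(\log M_i)/4$.

If $M_i\ge4$, every test has average error at least $1/4$ by Fano's inequality. If $M_i\le3$, keep two points and obtain the same bound from Pinsker's inequality.

Draw the $f_i$ independently and uniformly from these packings. By (14), $\theta\in\Theta(V)$. The data outside $S_i$ are independent of $f_i$ and of the data on $S_i$. Hence any estimator has $\mathbb E|\hat\theta_v-f_i|^2\ge\frac14(s_i/2\kappa)^2$ for $v\in S_i$. The risk is therefore $\gtrsim\sum_in(S_i)t_i^2$.

*The term $\mathcal R_2$.* Fix $k\le m$ and disjoint sets $S_1,\dots,S_m$ with $h(S_i)\le\rho_m$.

Suppose first that $\log(m/k)\le20$. Use $k$ of the sets in $\mathcal R_1$, with $n(S_i)t_i^2=\min\{1,V^2/(k\rho_m)^2\}$. This shows that the $(k,m)$ term of $\mathcal R_2$ is at most $21\mathcal R_1(V)$.

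Otherwise put
$$\tau^2=\min\Big\{\frac{\log(m/k)}{20\kappa},\ \frac{V^2}{k^2\rho_m^2}\Big\}.$$
Assumption 3.3 provides $f_i\in\mathcal F$ with $\tau/(2\kappa)\le\sqrt{n(S_i)}\,|f_i-f_*|\le\tau$. For $m\ge4k$, there are $M$ subsets of $[m]$ of size $k$ whose pairwise symmetric differences exceed $k/2$, with $\log M\ge k\log(m/k)/5$ (Massart, 2007, Lemma 4.10). Here $\log M\ge4$.

For each such subset, put $f_i$ on the selected sets and $f_*$ elsewhere. By (14), these points lie in $\Theta(V)$. Their squared distances are at least $k\tau^2/(8\kappa^2)$. Their laws have divergence at most $\kappa k\tau^2\le(\log M)/4$ from the law with all targets equal to $f_*$. By Fano's inequality, the risk is $\gtrsim k\tau^2$, which has the order of the $(k,m)$ term. ∎

### A.5 Proof of Theorem 3.8

Call $(t,v)$ bad if $|\hat f_{t,v}-\theta_v|>3\kappa t$. Let $t_v$ be the smallest scale at and above which no pair $(t,v)$ is bad. It exists because all large scales use the same singleton fit.

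The scale $t_v$ satisfies (3). The selected fit is therefore within $6\kappa t_v$ of $\hat f_{t_v,v}$, so $|\tilde\theta_v-\theta_v|\le9\kappa t_v$. Moreover,
$$t_v^2\le\varepsilon(n)^2+4\sum_tt^2\mathbf 1\{(t,v)\text{ bad}\}.$$

Let $d(u,v)=|\theta_u-\theta_v|$ and $x=t^2n(P_t(v))$. If $x\ge16D(t)$, then $\varepsilon(n(P_t(v)))\le t$. Assumption 3.7 thus gives, in all cases,
$$\mathbb P\big((t,v)\text{ bad}\mid P_t\big)\le d_{P_t}(v)/t+\kappa g_t(x)+\kappa e^{-x}\mathbf 1\{x\ge16R\}.$$
Multiply by $n_vt^2$, take expectations, and sum over $v$ and $t$.

The first term vanishes except at the $O(\log(nR))$ scales with $t^2<16R$. By (6), each of these contributes $\lesssim R$. The second term contributes $\lesssim R$ in total, by (7). In the third term, each pool has $x\ge\max\{16R,t^2\}$, so $xe^{-x}\le e^{-4R-t^2/4}$. There are at most $L\le e^R$ pools per scale, so this term sums to $\lesssim\log(nR)$. Since $n\varepsilon(n)^2\le R$, the theorem follows. ∎

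## Appendix B. Applications

### B.1 Nonparametric Models

*Model.* In (1), the divergence per observation is $\mathbb Ez(X)^2/2$ and the affinity is $\mathbb Ee^{-z(X)^2/8}$, where $z=f-f'$. Let $\mathcal F=\mathcal F_0+\mathbb R$ with $\mathcal F_0$ uniformly bounded. Then $\sup z-\inf z\le A$ for a constant $A$.

If $|z|\le2A$, then $z$ is bounded by $3A$, so $1-e^{-z(x)^2/8}\gtrsim z(x)^2$. Otherwise $z(x)^2\ge|z|^2/4$ everywhere. Together with the bounds on the covariate densities, this gives Assumption 3.1.

For class probabilities and densities bounded as in Section 3.2, the divergence and the squared Hellinger distance are both comparable to the squared $\mathcal L_2$ distance.

*Complexity.* Take a $t/8$-cover of $\mathcal F_0$ with $N$ elements. Any $z\in\mathcal F-\mathcal F$ with $|z|\ge t$ is within $|z|/4$ of the span of the constant function and a difference of two cover elements. Some vector $g$ in an orthonormal basis of that span has
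$$|\langle g,z\rangle|\ge\frac{3|z|}{4\sqrt2}\ge\frac{|z|}2.$$
So Assumption 3.2 holds, for $\mathcal F$ and its subsets, whenever $D(t)\ge2\log N+\log2$. For Hölder balls, $\log N\lesssim1+t^{-d/\beta}$.

*Richness.* For $t$ below a constant, the usual packing by disjoint bumps around a constant function has logarithmic size of order $t^{-d/\beta}$ (Tsybakov, 2009, Chapter 2). For larger $t$, $D(t)$ is bounded and two points suffice. The free intercept supplies them at every scale. Without an intercept, the condition $n_{\min}\gtrsim\log L$ keeps the required scales bounded.

*Compositions.* The classes of Schmidt-Hieber (2020) consist of compositions whose $i$th layer has $\beta_i$-Hölder coordinates, each depending on $k_i$ variables. Put
$$\gamma=\max_i\frac{k_i}{\beta_i\prod_{l>i}\min\{\beta_l,1\}}.$$
Covering layer $i$ to accuracy of order $t^{1/\prod_{l>i}\min\{\beta_l,1\}}$ gives $\log N\lesssim1+t^{-\gamma}$. The matching bump packing is constructed in the proof of his Theorem 3. It requires a sufficiently large Hölder radius, and that no $k_i$ exceed the dimension of an earlier layer.

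### B.2 Linear Models

Let task $v$ have a fixed design matrix $X_v$ and standard Gaussian noise. Assumption 3.1 holds if the eigenvalues of $X_v^\top X_v/n_v$ are bounded above and below. A 1-net of the unit sphere has at most $3^p$ points, and a ball of radius $t$ contains $2^p$ points at least $t/2$ apart. So Assumptions 3.2 and 3.3 hold with $D\equiv2p$.

For fixed sets, $\mathcal R_1$ maximizes $\sum_ia_i^2$ subject to $0\le a_i\le\sqrt{2p}$ and $\sum_ia_ih(S_i)\le V$. The maximum occurs at a vertex. There, $k'$ coordinates equal $\sqrt{2p}$ and at most one other is nonzero, so the value is at most $2p(k'+1)$.

If $k'\ge1$, then at least $k=\lceil k'/2\rceil$ of these sets have $h(S_i)\ge\rho_k$. Hence $k\rho_k\sqrt{2p}\le V$. If $k'=0$, the same inequality holds for $k=1$, because $\rho_1=0$. This proves
$$\mathcal R_1(V)\lesssim\max_k\min\{kp,\ V^2/(k\rho_k^2)\}.$$
Taking equal $a_i$ on $k$ sets proves the reverse inequality. Adding $\mathcal R_2$ and using $\rho_k\le\rho_m$ gives (4).

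### B.3 Proof of Corollary 3.6

By Remark 3.5, it suffices to evaluate $\mathcal R_1$. Here $\varepsilon(s)\asymp s^{-1/(2+\gamma)}$ for $s\ge1$. Put $u=(\Delta^{q_*}/n_0)^{1/(2+\gamma+q_*)}$.

*Upper bound.* At most one set has more than $L/2$ tasks, and it contributes at most $n\varepsilon(n)^2$. Sets with $t_i\le u$ contribute at most $nu^2$.

Every other set has $w(\partial S_i)\gtrsim(\#S_i)^{1-1/q_*}$. This follows from expansion, or from the grid inequality $w(\partial S)\ge(\#S)^{1-1/q}$ for $\#S\le L/2$ (Bollobás and Leader, 1991). Also $\#S_i\lesssim t_i^{-(2+\gamma)}/n_0$. Since $q_*\le2+\gamma$,
$$n(S_i)t_i^2\lesssim t_iw(\partial S_i)\cdot n_0^{1-1/q_*}u^{1-(2+\gamma)/q_*}.$$
By the budget constraint and the choice of $u$, these sets contribute $\lesssim nu^2$. In addition, $\mathcal R_1\le n\varepsilon(n_0)^2$ always holds.

*Lower bound.* The set $[L]$ gives $n\varepsilon(n)^2$. If $u\ge\varepsilon(n_0)$, use all singletons with $t_i\asymp\varepsilon(n_0)$. Now let $\varepsilon(n)<u<\varepsilon(n_0)$. If $q=q_*$, cut the grid into boxes with sides of order $u/\Delta$ and take $t_i\asymp u$. If $q>q_*$, take a number of singletons of order $V/\varepsilon(n_0)$, with $t_i\asymp\varepsilon(n_0)$. With small enough constants in $t_i$, both choices are feasible and have value of order $nu^2$. ∎

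### B.4 Least Squares Satisfies Assumption 3.7

Consider (1) with a common covariate law and a uniformly bounded class $\mathcal F$. Put $s=n(S)$. Let $\hat f_S$ be the least squares fit over a finite, uniformly bounded class $\mathcal C_s$. Assume that $\log\#\mathcal C_s\lesssim s\varepsilon(s)^2$ and that $\mathcal C_s$ approximates every member of $\mathcal F$ to accuracy $O(\varepsilon(s))$.

Let $g_0\in\mathcal C_s$ approximate $\theta_v$. The residual sum of squares of $g$ minus that of $g_0$ has mean
$$s\big(|g-\bar\theta_S|^2-|g_0-\bar\theta_S|^2\big).$$
This is at least $s|g-g_0|^2/4$ whenever $|g-g_0|\ge3|g_0-\bar\theta_S|$.

The difference is a sum of independent terms $(g_0-g)(x)\,(2y-g(x)-g_0(x))$. The first factor is bounded, and the second is sub-Gaussian given $x$. By Bernstein's inequality, such a $g$ fits at least as well as $g_0$ with probability at most $e^{-cs|g-g_0|^2}$, for a constant $c>0$. A union bound gives, with probability at least $1-e^{-x}$,
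$$|\hat f_S-g_0|\lesssim|g_0-\bar\theta_S|+\varepsilon(s)+\sqrt{x/s}.$$
Finally, $|g_0-\theta_v|\lesssim\varepsilon(s)$ and $|\theta_v-\bar\theta_S|\le\sum_{u\in S}n_u|\theta_u-\theta_v|/s$. Assumption 3.7 follows. ∎
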